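# When the leading bias of the normal-gamma kernel density estimator vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the leading bias can vanish identically for the four estimators of a density on $\Re\times[0,\infty)$ proposed by Bandyopadhyay and Modak (2018). The target is any square integrable density, the classical kernel is Gaussian, and the two bandwidths are non-random and tend to zero. For three of the estimators, the mean integrated squared error is never of smaller order than $n^{-2/3}$. For the first normal-gamma estimator, the leading bias can vanish off the axes, and this happens exactly at the scale mixtures of one explicit density. These mixtures are heavy tailed and not Lipschitz. The error of this estimator is never of smaller order than $n^{-3/4}(\log n)^{1/2}$. We find all densities at which this order is attained, together with the exact constant. At these densities, a truncated version with data-based bandwidths does at least as well asymptotically. Every exponent between $2/3$ and $3/4$ is the optimal exponent at some density.

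keywords: Bivariate density estimation, $NG$ kernels, Vanishing bias, Saturation, Newtonian potential.

## 1 Introduction

Suppose that $(X_i,Y_i)$, $i=1,\ldots,n$, is a random sample from an unknown density $f$ on $\Re\times[0,\infty)$. A classical kernel estimator is biased along the edge of this support, and a common remedy is a kernel whose shape changes with the point of estimation (see, for example, Chen, 2000; Bouezmarni and Rombouts, 2010). Bandyopadhyay and Modak (2018) give two product kernel estimators, $\hat f_1$ and $\hat f_2$, and two normal-gamma ($NG$) kernel estimators, $\hat f_3$ and $\hat f_4$. For smooth targets they obtain a mean integrated squared error (MISE) of order $n^{-2/3}$, and in their simulations $\hat f_3$ comes last of the four. Each of their optimal bandwidths has the integrated square of the leading bias in its denominator. We ask whether this denominator can be zero, and how fast the estimator converges if it is.

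For a second-order convolution kernel on the plane it cannot be zero, as the Fourier transform shows. For beta, Dirichlet and gamma kernels, the lower bounds of Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026) concern the worst case over a smoothness class, and so leave room for favourable densities. Faster rates have been obtained from non-negative kernels by combining several estimates (Terrell and Scott, 1980) or by fitting a whole bandwidth function to $f$ (see, for example, Terrell and Scott, 1992; Hazelton, 1998; Sain and Scott, 2002). These zero-bias bandwidths are the closest earlier idea, but an ideal bandwidth function cannot in general be matched from data (Devroye and Lugosi, 2000). Here only two scalar bandwidths are chosen.

Except in Section 5, we take non-random bandwidths tending to zero, and assume only that $f$ is square integrable. Section 2 shows that a rate faster than $n^{-2/3}$ forces $f$ to solve a differential equation, which is impossible for $\hat f_1$ and $\hat f_2$ with a Gaussian factor. Section 3 solves the equation for $\hat f_3$, finds the fastest rate of $\hat f_3$ and all densities attaining it, and rules out $\hat f_4$. Section 4 gives examples and intermediate rates, and Section 5 treats bandwidth selection. A discussion follows in Section 6, and the longer calculations are in the Appendix.

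## 2 Bias equation and product kernel estimators

Write $z=(x,y)$. Let $N(\cdot\,;\sigma^2)$ be the centred normal density, and $Ga(\cdot\,;\alpha,b_2)$ the gamma density with shape $\alpha$ and scale $b_2$. All four estimators have the form
$$\hat f_j(z)=\frac1n\sum_{i=1}^nK_z(X_i,Y_i),\qquad K_z(s,t)=N(s-x;\sigma^2)\,Ga(t;\alpha,b_2).$$
With $v(x)=b_1(|x|+b_1)$, the parameters are as follows. The last two columns define notation for the bias.

| | $\sigma^2$ | $\alpha$ | $w(x)$ | $a$ |
|---|---|---|---|---|
| $\hat f_1$ | $b_1$ | $y/b_2+1$ | $1$ | $1$ |
| $\hat f_2$ | $b_1$ | $y/b_2$ if $y\ge2b_2$, otherwise $(y/b_2)^2/4+1$ | $1$ | $0$ |
| $\hat f_3$ | $v(x)(y+b_2)/t$ | $y/b_2+2$ | $\lvert x\rvert$ | $2$ |
| $\hat f_4$ | $v(x)(y+b_2)/t$ | $y/b_2$ if $y\ge3b_2$, otherwise $(y/b_2)^2/9+2$ | $\lvert x\rvert$ | $0$ |

Throughout, $f$ is a square integrable density and $b_1,b_2\to0$ as $n\to\infty$. We write $\|\cdot\|$ for the $L^2$ norm, and $C,\delta$ for positive constants that may change from line to line. Put
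$$Pf=E\hat f_j,\qquad \mathcal A_a=y\partial_y^2+2a\partial_y,\qquad \Omega=\{z:y>0,\ w(x)>0\}.$$

For each $\phi\in C_c^\infty(\Omega)$, the bias satisfies (see Appendix A.1)
$$\langle Pf-f,\phi\rangle=\tfrac12\langle b_1wf_{xx}+b_2\mathcal A_af,\phi\rangle+o(b_1+b_2),\tag{1}$$
where the derivatives of $f$ are distributions.

For the variance, put $W=\int E\{K_z(X_1,Y_1)^2\}\,dz$. Fix $(s,t)\in\Omega$ and let $z=(s+\sqrt{b_1}u_1,\,t+\sqrt{b_2}u_2)$. Stirling's formula gives
$$\sqrt{b_1b_2}\,K_z(s,t)\to N(u_1;w(s))\,N(u_2;t).$$
So, by Fatou's lemma,
$$\liminf\sqrt{b_1b_2}\,W\ \ge\ V(f):=\frac1{4\pi}\int\frac{f(z)}{\sqrt{w(x)y}}\,dz\in(0,\infty].\tag{2}$$
In particular $W\to\infty$. The integrated variance is $(W-\|Pf\|^2)/n$, and $\|Pf\|^2\le2\|Pf-f\|^2+2\|f\|^2$. Hence
$$MISE(\hat f_j)=\{1+o(1)\}\{\|Pf-f\|^2+W/n\}.\tag{3}$$

The next step is the duality argument of saturation theory (see, for example, de Leeuw, 1959).

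**Lemma 1.** *Suppose that $MISE(\hat f_j)=o(n^{-2/3})$ along a subsequence. Then, along that subsequence, $b_1/b_2$ tends to some $c\in(0,\infty)$, and*
$$c\,wf_{xx}+\mathcal A_af=0\quad\text{in }\Omega.\tag{4}$$
*A density solves (4) for at most one $c$.*

*Proof.* We first show that neither term of (4) can vanish alone. If $f_{xx}=0$, then for every test function $\chi$ the function $\int f(x,y)\chi(y)\,dy$ is affine and integrable on each half-line, and hence zero. This gives $f=0$. The case $\mathcal A_af=0$ is the same with the variables exchanged, because the solutions $C_1+C_2y^{1-2a}$ of $\mathcal A_am=0$ are integrable on $(0,\infty)$ only when they vanish. Uniqueness of $c$ follows.

By (2) and (3), the hypothesis gives $n^{-1/3}=o(\sqrt{b_1b_2})$, and so $\|Pf-f\|=o(b_1+b_2)$. By (1), every limit point $(\theta_1,\theta_2)$ of $(b_1,b_2)/(b_1+b_2)$ satisfies $\theta_1wf_{xx}+\theta_2\mathcal A_af=0$. The first paragraph shows that both coordinates are positive and that the limit point is unique. ∎

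**Theorem 1.** *For $j=1,2$, every square integrable density and all bandwidths tending to zero, $\liminf n^{2/3}MISE(\hat f_j)>0$.*

*Proof.* Otherwise (4) holds with $w=1$. Let $\zeta$ be a smooth cutoff equal to one near zero. Test (4) against $\zeta(x/L)\chi(y)$ and let $L\to\infty$. The marginal density $m$ of $Y_1$ then solves $\mathcal A_am=0$, which is impossible. ∎

## 3 Estimation using $NG$ kernels

We first consider $\hat f_3$, and write $\mathcal A=\mathcal A_2=y\partial_y^2+4\partial_y$. Let $T$ follow $Ga(\cdot\,;y/b_2+2,b_2)$, and let $Z$ be an independent standard normal variable. Then
$$Pf(z)=Ef(x+\Delta,T),\qquad \Delta=\sqrt{\rho\,v(x)}\,Z,\qquad\rho=(y+b_2)/T.\tag{5}$$
Here $E\rho=1$. For each $0\le k<2$, the moment $E\rho^k=(\alpha-1)^k\Gamma(\alpha-k)/\Gamma(\alpha)$ is bounded over $\alpha\ge2$.

Multiplying one coordinate of the data and its bandwidth by the same constant only rescales $\hat f_3$. In particular, passing from $f$ to $cf(cx,y)$ and from $b_1$ to $b_1/c$ multiplies the MISE by $c$, and reduces (4) to the case $c=1$.

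Let $(\xi,\eta)$ have the density
$$f_0(x,y)=\frac{128\,x}{5\pi}\int_0^\pi\frac{\sin^6\vartheta\,d\vartheta}{(1+x+y-2\sqrt y\cos\vartheta)^5},\qquad x,y>0.$$
The next proof shows that $f_0$ is a density. We call $f$ *exceptional with ratio $c>0$* if it is the density of
$$(cS\xi,\ |S|\eta)$$
for some real random variable $S\ne0$ independent of $(\xi,\eta)$.

**Theorem 2.** *A density solves $c|x|f_{xx}+\mathcal Af=0$ in $\Omega$ if and only if it is exceptional with ratio $c$. Hence, if $f$ is square integrable and not exceptional, $\liminf n^{2/3}MISE(\hat f_3)>0$ for all bandwidths tending to zero.*

*Proof.* Take $c=1$ and consider the quadrant $x>0$. The equation is elliptic there, so a solution is smooth. We lift it to a higher dimension, as in axially symmetric potential theory (Weinstein, 1953). For $\mathbf p\in\Re^4$ and $\mathbf q\in\Re^8$, put
$$U(\mathbf p,\mathbf q)=f(x,y)/x,\qquad x=|\mathbf p|^2,\quad y=|\mathbf q|^2.$$
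On radial functions, the Laplacians of $\Re^4$ and $\Re^8$ are $4(x\partial_x^2+2\partial_x)$ and $4\mathcal A$. The Laplacian of $U$ is therefore $4(xf_{xx}+\mathcal Af)/x$. So $f$ is a solution exactly when $U$ is harmonic outside $\Sigma=\{\mathbf p=0\}\cup\{\mathbf q=0\}$.

The set $\Sigma$ is closed and polar, being a union of two subspaces of codimension at least two. A non-negative harmonic function outside such a set extends to a superharmonic function on $\Re^{12}$. By the Riesz decomposition, it is a non-negative constant plus the Newtonian potential of a measure $\mu$ carried by $\Sigma$ (Armitage and Gardiner, 2001, Theorems 5.2.1 and 4.4.1). The constant is zero because $f$ is integrable. Thus
$$U(\mathbf p,\mathbf q)=\int\{|\mathbf p-\mathbf p'|^2+|\mathbf q-\mathbf q'|^2\}^{-5}\,d\mu(\mathbf p',\mathbf q').$$

Now $d\mathbf p=\pi^2x\,dx$ for radial integrands, and $\int_0^\infty x(x+r)^{-5}dx=r^{-3}/12$. By Newton's theorem in $\Re^8$, the mean of $|\mathbf q-\mathbf q'|^{-6}$ over the sphere $|\mathbf q|^2=y$ is $\max(y,|\mathbf q'|^2)^{-3}$. Hence
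$$\int_0^\infty f\,dx=\frac1{12}\int\max(y,|\mathbf q'|^2)^{-3}d\mu,\qquad\int_0^\infty\!\!\int_0^\infty f\,dx\,dy=\frac18\int|\mathbf q'|^{-4}d\mu.\tag{6}$$
The last integral is finite, so $\mu$ is carried by $\{\mathbf p'=0,\ \mathbf q'\ne0\}$.

Define the law of $S$ on $(0,\infty)$ as the image of $\frac18|\mathbf q'|^{-4}d\mu$ under $r=|\mathbf q'|^2$. The angle between $\mathbf q'$ and a uniform direction has density $16\sin^6\vartheta/(5\pi)$. Averaging $U$ over the directions of $\mathbf q$ therefore gives
$$f(x,y)=\int_{r>0}r^{-2}f_0(x/r,y/r)\Pr(S\in dr).$$
The quadrant $x<0$ supplies the law of $S$ on $(-\infty,0)$.

Conversely, (6) with mass $8$ spread uniformly on $\{\mathbf p'=0,|\mathbf q'|=1\}$ shows that $f_0$ is a density. In each quadrant, any mixture lifts to the potential of a measure on $\{\mathbf p'=0\}$. This potential is finite almost everywhere, and so is harmonic off that set. The last assertion follows from Lemma 1. ∎

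By (6), $\eta$ has density $\frac23\max(1,y)^{-3}$. So every exceptional density has $EY_1^2=\infty$.

We shall use the mixture in convolution form. Define measures $\gamma_\pm$ on $(0,\infty)$ by $\Pr(\pm S\in dr)=\frac12r\,\gamma_\pm(dr)$. Let $\nu_\pm$ be the rotation invariant measure on $\Re^8$ whose image under $r=|\mathbf q|^2$ is $\frac{\pi^4}6r^3\gamma_\pm(dr)$. For $c=1$ and $x>0$,
$$f(\pm x,|\mathbf q|^2)=(\Pi_x*\nu_\pm)(\mathbf q),\qquad\Pi_x(\mathbf q)=\frac{24}{\pi^4}\,\frac{x}{(x+|\mathbf q|^2)^5}.\tag{7}$$
Here $\int|\mathbf q|^{-4}d\nu_\pm<\infty$, and $\nu_\pm=g(|\mathbf q|^2)\,d\mathbf q$ when $\gamma_\pm=g(r)\,dr$. The function $\Pi_x$ is a probability density. It is the endpoint case of the extension kernel of Caffarelli and Silvestre (2007).

We call an exceptional density *regular* if $S$ is symmetric and $|S|$ has a density $yg(y)$ such that, in the sense of distributions,
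$$h:=\mathcal Ag=yg''+4g'\in L^2(0,\infty).$$
Then $h\ne0$, since $g=C_1+C_2y^{-3}$ is incompatible with $\int yg\,dy=1$. Appendix A.4 shows that $g$ is bounded and integrable, so a regular density is bounded. Put
$$\psi(u)=E\big|u+\sqrt{|u|+1}\,Z\big|-|u|,\qquad u\in\Re.$$
Let $B=\|\psi\|^2\|h\|^2\in(0,\infty)$ if $f$ is regular, and $B=\infty$ otherwise.

**Lemma 2.** *Let $f$ be exceptional with ratio $1$, let $b_2/b_1\to1$, and write $b=b_1$. Then*
$$\liminf\frac{\|Pf-f\|^2}{b^3\log^2(1/b)}\ge B.$$
*If $f$ is regular and $b_1-b_2=O(b^{3/2})$, the ratio tends to $B$.*

The proof is in Appendices A.3 and A.4. The idea is that a regular density behaves like $g(y)+h(y)|x|\log(1/|x|)$ near the axis $x=0$, where the kernel has width of order $b$. What remains of the bias is then $b\log(1/b)\,\psi(x/b)\,h(y)$.

For the variance of $\hat f_3$, the bound (2) is a limit (see Appendix A.2):
$$\sqrt{b_1b_2}\,W\to V(f).\tag{8}$$
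The constant is $1/(4\pi)$, in place of the $1/(4\pi\sqrt e)$ of Bandyopadhyay and Modak (2018). The factor $\{1+1/(4\alpha-4)\}^{2\alpha-1}$ in their Appendix A.2 tends to $\sqrt e$, which accounts for the difference. For a regular density with ratio $1$, the calculation in Section 4 gives
$$V(f)=V_0:=\frac4{15}\int_0^\infty g(y)\,dy.$$

**Theorem 3.** *Let $f$ be any square integrable density. If $f$ is regular with ratio $c$, put*
$$\Lambda(f)=\frac2{3c}(3B)^{1/4}V_0^{3/4}\in(0,\infty),$$
*and otherwise put $\Lambda(f)=\infty$. For all bandwidths tending to zero,*
$$\liminf_{n\to\infty}\frac{n^{3/4}}{(\log n)^{1/2}}\,MISE(\hat f_3)\ge\Lambda(f).$$
*If $f$ is regular, the limit exists and equals $\Lambda(f)$ for*
$$b_2=\frac{b_1}{c}=\Big(\frac{16V_0}{3B}\Big)^{1/4}n^{-1/4}(\log n)^{-1/2}.\tag{9}$$

*Proof.* It suffices to consider a subsequence along which the normalized MISE is bounded. By Lemma 1 and Theorem 2, $f$ is exceptional and $b_1/b_2$ tends to its ratio. After rescaling, the ratio is $1$. Put $b=b_1$. By (2), (3) and Lemma 2, for all positive $B'<B$ and $V'<V(f)$, eventually
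$$MISE(\hat f_3)\ge B'b^3\log^2(1/b)+V'/(nb).$$
Boundedness of the normalized MISE now forces $\log(1/b)\sim\frac14\log n$. For $\ell>0$,
$$\min_{b>0}\{B'\ell^2b^3+V'/(nb)\}=\tfrac43(3B'\ell^2)^{1/4}(V'/n)^{3/4}.$$
Take $\ell\sim\frac14\log n$, and let $B'\uparrow B$ and $V'\uparrow V(f)$. This proves the lower bound, including the case $B=\infty$. Attainment follows by inserting (9) in (3), (8) and Lemma 2. ∎

The modified $NG$ estimator has no exceptional densities.

**Theorem 4.** *For every square integrable density and all bandwidths tending to zero, $\liminf n^{2/3}MISE(\hat f_4)>0$.*

*Proof.* Otherwise $c|x|f_{xx}+yf_{yy}=0$ in $\Omega$. Let $k\ge0$ be a smooth convex function on $(0,\infty)$ that vanishes near zero and is affine near infinity. Test the equation against $x^{-1}k(x)\zeta(x/L)\chi(y)$ with $\chi\ge0$. As $L\to\infty$, $\{k(x)\zeta(x/L)\}''$ tends uniformly to $k''\ge0$. Hence
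$$m(y)=\int_0^\infty x^{-1}k(x)f(x,y)\,dx$$
satisfies $ym''\le0$. A non-negative concave function on $(0,\infty)$ is non-decreasing, so integrability gives $m=0$. Since $k$ can be positive outside any neighbourhood of zero, $f=0$ for $x>0$. The same holds for $x<0$, a contradiction. ∎

Thus, at every regular density, the MISE of $\hat f_3$ with bandwidths (9) is $O\{n^{-1/12}(\log n)^{1/2}\}$ times that of each other estimator, whatever vanishing bandwidths the latter uses.

## 4 Examples and intermediate rates

Take $c=1$, $S$ symmetric and $g(y)=e^{-y}$. We have
$$\Pi_x(\mathbf q)=\int_0^\infty(\pi\tau)^{-4}e^{-|\mathbf q|^2/\tau}\,x\tau^{-2}e^{-x/\tau}\,d\tau.$$
So (7) gives the regular density
$$f_*(x,y)=\int_0^\infty\frac{|x|e^{-|x|/\tau}}{\tau^2}\,\frac{e^{-y/(1+\tau)}}{(1+\tau)^4}\,d\tau=\int_0^\infty\Big(\frac u{u+|x|}\Big)^4\exp\Big(-u-\frac{uy}{u+|x|}\Big)du.\tag{10}$$
This density is easy to simulate. Draw $\tau$ from the density $2(1+\tau)^{-3}$ and return $(\pm\tau G_2,(1+\tau)G_1)$. Here $G_k$ is standard gamma with shape $k$, the sign is fair, and all draws are independent.

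It follows that
$$V(f_*)=\frac1{4\pi}\,\Gamma(\tfrac32)\Gamma(\tfrac12)\int_0^\infty\frac{2\,d\tau}{\tau^{1/2}(1+\tau)^{7/2}}=\frac4{15}.$$
For any exceptional density with ratio $1$, $V(f)=(4\pi)^{-1}E\{(\xi\eta)^{-1/2}\}E(|S|^{-1})$. For a regular one, $E(|S|^{-1})=\int g$, which equals $1$ for $f_*$. This proves the formula for $V_0$. Finally, $h=(y-4)e^{-y}$ and $\|h\|^2=25/4$ for $f_*$, so
$$\Lambda(f_*)=\tfrac23\big(\tfrac{75}4\|\psi\|^2\big)^{1/4}\big(\tfrac4{15}\big)^{3/4}.$$

Next, for $0<\beta<1/2$, consider the bounded exceptional density
$$f^{(\beta)}(z)=(2+\beta)\int_0^1f_*(z/\theta)\,\theta^{\beta-1}d\theta.$$
The exponent $\kappa=(2+2\beta)/(3+2\beta)$ ranges over the whole interval $(2/3,3/4)$.

**Theorem 5.** *At $f=f^{(\beta)}$, the choice $b_1=b_2=n^{-1/(3+2\beta)}$ gives $MISE(\hat f_3)=O(n^{-\kappa})$. For all bandwidths tending to zero, $\liminf n^\kappa MISE(\hat f_3)>0$.*

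*Proof.* Let $d(b)=\|Pf_*-f_*\|$ when both bandwidths equal $b$. Lemma 2 and the operator bound $\|P\|\le2$ of Appendix A.2 give
$$d(b)\le C\min\{1,\ b^{3/2}\log(e+1/b)\},\qquad b>0.$$
By scaling and Minkowski's inequality,
$$\|Pf-f\|\le C\int_0^1\theta^\beta d(b/\theta)\,d\theta\le Cb^{1+\beta}.$$
Since $V(f)<\infty$, the upper bound follows from (3) and (8).

For the lower bound, Lemma 1 allows us to assume $b_2/b_1\to1$. Put $b=b_1$. The second form of (10) shows that $0<1-f_*(z)\le C\min(1,|z|^{1/2})$ for $z\ne0$. Therefore, as $b\downarrow0$,
$$Q_b(z):=b^{-\beta}\{f(0)-f(bz)\}=(2+\beta)\int_0^{1/b}\{1-f_*(z/\tau)\}\tau^{\beta-1}d\tau$$
increases to a function $Q$ with $0<Q(z)\le C|z|^\beta$ for $z\ne0$.

Let $P_1$ be the operator $P$ with both bandwidths equal to one. Scaling and Fatou's lemma give
$$\liminf b^{-\beta}(f-Pf)(bz)\ge P_1Q(z)-Q(z).$$
By Fatou's lemma again, $P_1Q$ is lower semicontinuous, and $P_1Q(0)>0$. So the right side is positive near the origin. Integrating the square there gives $\|Pf-f\|^2\ge\delta b^{2+2\beta}$ for small $b$. Together with (2) and (3), this proves the claim. ∎

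## 5 Bandwidth selection

The bandwidths (9) depend on $c$ and $g$, and their ratio must be accurate. The usual hold-out method (see, for example, Wegkamp, 1999) is accurate enough.

Reserve $k=\lceil n/\log n\rceil$ observations. For each $\mathbf b=(b_1,b_2)$ in the grid $\{1/n,2/n,\ldots,1\}^2$, compute $\hat f_3$ from the other $n-k$ observations, and put $\tilde f_{\mathbf b}=\min(\hat f_3,\log n)$. Let $\hat{\mathbf b}$ minimize
$$\|\tilde f_{\mathbf b}\|^2-\frac2k\sum_{i\ \mathrm{reserved}}\tilde f_{\mathbf b}(X_i,Y_i).$$

**Theorem 6.** *At every regular density,*
$$\limsup_{n\to\infty}\frac{n^{3/4}}{(\log n)^{1/2}}\,E\|\tilde f_{\hat{\mathbf b}}-f\|^2\le\Lambda(f).$$

*Proof.* Take $n$ so large that $f\le\log n$. Truncation then does not increase the loss $L_{\mathbf b}=\|\tilde f_{\mathbf b}-f\|^2$. Let $\mathbf b_*$ be the grid point nearest to (9). Its rounding error $O(1/n)$ is allowed by Lemma 2, so
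$$EL_{\mathbf b_*}\le\{\Lambda(f)+o(1)\}\,n^{-3/4}(\log n)^{1/2}.$$

Condition on the $n-k$ observations. Let $R_{\mathbf b}$ be the centred average of $\tilde f_{\mathbf b}-\tilde f_{\mathbf b_*}$ over the reserved sample. The definition of $\hat{\mathbf b}$ gives $L_{\hat{\mathbf b}}\le L_{\mathbf b_*}+2R_{\hat{\mathbf b}}$.

Each summand of $R_{\mathbf b}$ is bounded by $2\log n$ and has variance at most $2(L_{\mathbf b}+L_{\mathbf b_*})\log n$. Fix $0<\epsilon<1$. By Bernstein's inequality, with probability at least $1-n^2e^{-u}$,
$$2R_{\mathbf b}\le\epsilon(L_{\mathbf b}+L_{\mathbf b_*})+\frac{Cu\log n}{\epsilon k}\quad\text{for all }\mathbf b.$$
Integrating this tail bound gives
$$(1-\epsilon)EL_{\hat{\mathbf b}}\le(1+\epsilon)EL_{\mathbf b_*}+C(\log n)^3/(\epsilon n).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

## 6 Discussion

Two features of $\hat f_3$ act together. Its variance in the first coordinate degenerates on $x=0$, so the bias equation need not hold across that line. Its gamma shape is shifted by $2$, which allows the integrable tail $y^{-3}$ in (6). The product estimators lack the first feature, and $\hat f_4$ lacks the second.

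Exceptional densities have $EY_1^2=\infty$, and by (15) below they are not locally Lipschitz. Under the smoothness assumptions of Bandyopadhyay and Modak (2018), therefore, none of the four estimators can improve on $n^{-2/3}$. The gain at regular densities grows slowly with $n$, and we make no claim about the sample sizes in their simulations.

For an exceptional density that is not regular, Theorem 3 excludes the fastest rate, and Theorem 5 finds the rate in one family. A formula for the rate in terms of an arbitrary law of $S$ remains open.

## Appendix

### A.1

We prove (1). Let $y$ range over a compact interval $I\subset(0,\infty)$, so that $\alpha=y/b_2+a$ for small $b_2$. For fixed $t$, substitute $y=rt-(a-1)b_2$. Write Stirling's formula as $\Gamma(k+1)=\sqrt{2\pi k}\,(k/e)^ke^{R(k)}$, where $R^{(i)}(k)=O(k^{-i-1})$. Then $Ga(t;\alpha,b_2)\,dy=H(r,t)\,dr$, with
$$H(r,t)=\sqrt{\frac t{2\pi rb_2}}\exp\Big\{-\frac{tJ(r)}{b_2}-R\Big(\frac{rt}{b_2}\Big)\Big\},\qquad J(r)=r\log r-r+1.$$
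For $r\notin[\frac12,2]$ we have $J(r)\ge\delta(1+r)$, and $rt$ is bounded away from zero. So, in that range,
$$(1+t)\,Ga(t;\alpha,b_2)\le Ce^{-\delta/b_2}.\tag{11}$$

For $r\in[\frac12,2]$ and smooth $\chi$ supported in $I$, put $\chi_r(t)=\chi(rt-(a-1)b_2)H(r,t)$. These functions are supported in one compact subset of $(0,\infty)$. Here $J(r)$ is comparable to $(r-1)^2$, and each derivative in $t$ costs at most a factor $C\{1+J(r)/b_2\}$. Hence
$$\|\chi_r\|_{C^4}\le Cb_2^{-1/2}e^{-\delta(r-1)^2/b_2}.\tag{12}$$

Apply Laplace's method with $r=1+\sqrt{b_2}\,u$. The term of order $\sqrt{b_2}$ is odd in $u$ and integrates to zero. Uniformly in $t$, we obtain
$$\bar\chi:=\int_{1/2}^2\chi_r\,dr=\chi+\tfrac12b_2\mathcal A_a^*\chi+O(b_2^{3/2}),\qquad\mathcal A_a^*\chi=(t\chi)''-2a\chi'.\tag{13}$$
To identify the coefficient of $b_2$, integrate against a test function $m$ and use (11) together with $Em(T)=m(y)+\frac12b_2\mathcal A_am(y)+O(b_2^{3/2})$ for $T\sim Ga(\cdot\,;\alpha,b_2)$.

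For the $NG$ kernels, put $\rho=(y+b_2)/t$ and substitute $x=s+\sqrt{b_1}\,u$. The same method gives
$$\int\phi(x,y)N(s-x;\sigma^2)\,dx=\phi(s,y)+\tfrac12\rho b_1(w\phi)_{xx}(s,y)+O(b_1^{3/2}),$$
uniformly in $s$, $y$ and $\rho\in[\frac13,3]$. For the product kernels this holds with $\rho=1$. The left side is bounded for all $\rho>0$, because $v(x)/b_1$ is bounded above and below on the support of $\phi$.

Now integrate in $y$, using (11)–(13) and, for the $NG$ kernels, $\rho=r+O(b_2)$. Uniformly in $(s,t)$,
$$\int K_z(s,t)\phi(z)\,dz=\phi+\tfrac12b_1(w\phi)_{xx}+\tfrac12b_2\mathcal A_a^*\phi+O(b_1^{3/2}+b_1b_2^{1/2}+b_2^{3/2}).$$
Integration against $f$ gives (1).

### A.2

From here on the estimator is $\hat f_3$. For $s,\epsilon>0$, the reciprocal inverse Gaussian and inverse Gaussian densities give
$$\int_0^\infty N(s-x;\epsilon x)\,dx=1,\qquad\int_0^\infty x^{-1}N(s-x;\epsilon x)\,dx=s^{-1}.$$
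Apply these with $|s|+b_1$ and $|x|+b_1$ in place of $s$ and $x$. The half-line on which $x$ and $s$ have opposite signs contributes no more than the other half-line.

In the second coordinate, $e^{-\lambda}\lambda^k/\Gamma(k+1)$ is unimodal in $k\ge0$, is at most one, and sums to one over the integers. Its integral in $k$ is thus at most two. Also $Ga(t;\alpha,b_2)/(y+b_2)\le2\,Ga(t;\alpha+1,b_2)/t$. Therefore, for all positive bandwidths,
$$\int K_z(s,t)\,dz\le4,\qquad\int\frac{K_z(s,t)\,dz}{(|x|+b_1)(y+b_2)}\le\frac8{|s|t}.\tag{14}$$
The first bound and Jensen's inequality show that $\|P\|\le2$ on $L^2$.

Stirling's formula gives $\sup_t\sqrt t\,Ga(t;\alpha,b_2)\le Cb_2^{-1/2}$, and hence
$$\sup_{s,t}K_z(s,t)\le C\{b_1b_2(|x|+b_1)(y+b_2)\}^{-1/2}.$$
By (14) and the Cauchy–Schwarz inequality,
$$\sqrt{b_1b_2}\int K_z(s,t)^2dz\le C(|s|t)^{-1/2}.$$

If $V(f)=\infty$, (8) follows from (2). Otherwise, the last bound and linearity in $f$ reduce (8) to continuous functions $f$ with compact support in $\Omega$. For these, the local normal limit of $K_z$ and Scheffé's lemma give
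$$\sqrt{b_1b_2}\int K_z(s,t)^2f(s,t)\,ds\,dt\to\frac{f(z)}{4\pi\sqrt{|x|y}},\qquad z\in\Omega.$$
Markov's inequality with third moments in (5) gives $P|f|(z)\le C(1+|z|)^{-3/2}$. The left side is thus dominated by the integrable function $C(|x|y)^{-1/2}(1+|z|)^{-3/2}$. This proves (8).

### A.3

We prove the lower bound in Lemma 2. Let $\chi$ be smooth and supported in a fixed compact subset of $(0,\infty)$, and put $F_\chi(x)=\int f(x,t)\chi(t)\,dt$. By (7), for $x>0$,
$$F_\chi(x)=\frac6{\pi^4}\int(\Pi_x*\tilde\chi)\,d\nu_+,\qquad\tilde\chi(\mathbf q)=|\mathbf q|^{-6}\chi(|\mathbf q|^2).$$
Here $|\Pi_x*\tilde\chi|\le C\|\chi\|_\infty(1+x+|\mathbf q|^2)^{-4}$. Hence $|F_\chi(x)|\le C\|\chi\|_\infty/(1+x)$ and $F_\chi(0+)=\langle\gamma_+,\chi\rangle$.

The bias equation gives $xF_\chi''=-F_{\mathcal A^*\chi}$. Since $F_\chi$ is bounded,
$$F_\chi'(x)=\int_x^\infty F_{\mathcal A^*\chi}(s)\,\frac{ds}s.$$
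In particular, $|F_\chi'(x)|\le C\|\chi\|_{C^2}\log(e+1/x)$. Apply this bound to $\mathcal A^*\chi$ and insert the result in the last integral. This gives $F_\chi'(x)=\langle\gamma_+,\mathcal A^*\chi\rangle\log_+(1/x)+O(\|\chi\|_{C^4})$, where $\log_+=\max(\log,0)$. Integrating, and treating $x<0$ alike, we get for all $x>0$
$$F_\chi(\pm x)=\langle\gamma_\pm,\chi\rangle+\langle\gamma_\pm,\mathcal A^*\chi\rangle\,x\log_+(1/x)+O(x\|\chi\|_{C^4}).\tag{15}$$
A non-zero measure $\gamma$ with $\int r\,d\gamma<\infty$ has $\mathcal A\gamma\ne0$. So (15) also shows that $f$ is not locally Lipschitz.

Now fix $\chi$ and $u\ne0$, and put
$$Z_r=u+\sqrt{r(|u|+1)}\,Z,\qquad I_b(u)=\int(Pf-f)(bu,y)\chi(y)\,dy.$$
For $\hat f_3$, the variable $r$ of Appendix A.1 equals $\rho$. By (11), $K_z\le Cb^{-1}e^{-\delta/b_2}$ when $r\notin[\frac12,2]$. Therefore
$$I_b(u)=\int_{1/2}^2EF_{\chi_r}(bZ_r)\,dr-F_\chi(bu)+O(b).$$
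Insert (15). By (12), the remainders contribute $O(b)$, and the integral concentrates at $r=1$. By (12) and (13), $\bar\chi-\chi=O(b)$ uniformly and $\bar\chi\to\chi$ in $C^2$.

If $\gamma_+\ne\gamma_-$, it follows that for $u>0$
$$I_b(u)\to\Pr(Z_1<0)\,\langle\gamma_--\gamma_+,\chi\rangle,$$
which is non-zero for a suitable $\chi$.

If $\gamma_+=\gamma_-=\gamma$, the constant terms contribute $\langle\gamma,\bar\chi-\chi\rangle=O(b)$. Also, uniformly in $r\in[\frac12,2]$,
$$E\Big\{b|Z_r|\log_+\frac1{b|Z_r|}\Big\}=b\log(1/b)\,E|Z_r|+O(b).$$
Hence
$$\frac{I_b(u)}{b\log(1/b)}\to\psi(u)\,\langle\gamma,\mathcal A^*\chi\rangle.$$

By the Cauchy–Schwarz inequality, $\|Pf-f\|^2\|\chi\|^2\ge b\int I_b(u)^2du$. Apply Fatou's lemma. In the first case, the lower limit in Lemma 2 is infinite. In the second, it is at least
$$\|\psi\|^2\sup_\chi\frac{\langle\gamma,\mathcal A^*\chi\rangle^2}{\|\chi\|^2}.$$
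This supremum is infinite unless $\mathcal A\gamma\in L^2$. In that case $\gamma$ has a density $g$, so $f$ is regular and the supremum is $\|h\|^2$.

### A.4

We prove the limit in Lemma 2. Let $f$ be regular with ratio $1$, and let $b_1-b_2=O(b^{3/2})$.

*Derivative bounds.* From $(y^4g')'=y^3h$ we get
$$g'(y)=C_0y^{-4}+\int_0^1\tau^3h(\tau y)\,d\tau.$$
The integral is in $L^2$ by Minkowski's inequality, and $\int yg\,dy=1$ forces $C_0=0$. So $g'$ and $yg''$ are in $L^2$. Then $g$ is uniformly continuous, and hence integrable, bounded and in $L^2$.

Put $G(\mathbf q)=g(|\mathbf q|^2)$. Since $G$ is bounded, its second weak derivatives in $\Re^8$ have no part concentrated at the origin, and $|\nabla^2G|\le C(|g'|+y|g''|)$. Let $G^*(y)$ be the Hardy–Littlewood maximal function of $|G|+|\nabla^2G|$ at $|\mathbf q|^2=y$. The maximal operator is bounded on $L^2(\Re^8,|\mathbf q|^\lambda d\mathbf q)$ for $|\lambda|<8$ (Muckenhoupt, 1972). Taking $\lambda=-6$ gives $G^*\in L^2(0,\infty)$. Since $\Pi_x$ is a radially decreasing density, $\Pi_x*(|G|+|\nabla^2G|)\le G^*$.

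With $T$ as in (5), put $D=1+(\sqrt T-\sqrt y)^2/b$. We have $D\le C\{1+(T/b_2-\alpha)^2/\alpha\}$, so all moments of $D$ are bounded uniformly in $y$. By Hölder's inequality, for each fixed $l$,
$$E(\rho^kD^l)\le C,\qquad0\le k\le7/4.\tag{16}$$

Let $\Phi_x=\Pi_x*G$, so that $\Phi_x(\mathbf q)=f(x,|\mathbf q|^2)$. The kernel satisfies
$$|(x\partial_x)^i\nabla^j\Pi_x|\le Cx^{-j/2}\Pi_x,\qquad\Pi_x(\mathbf q+\mathbf q')\le C(1+|\mathbf q'|^2/x)^5\,\Pi_x(\mathbf q).$$
Place two derivatives on $G$ when $x\le1$, and none when $x>1$. For $i\in\{0,1\}$ and $2\le j\le6$, this gives
$$|(x\partial_x)^i\nabla^j\Phi_x(\mathbf q)|\le\frac{Mx^{1-j/2}}{1+x},\qquad M=CD^5G^*(y),\tag{17}$$
whenever $x\ge b$ and $t=|\mathbf q|^2$ lies between $y$ and $T$. At $t=y$ it holds for all $x>0$, with $D$ replaced by $1$.

Now $4\mathcal Af$ is the Laplacian of $\Phi_x$, and $xf_{xx}=-\mathcal Af$. In the same ranges, (17) therefore yields
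$$|f_{xx}|\le\frac{CM}{x(1+x)},\qquad|f_{xxx}|\le\frac{CM}{x^2(1+x)},\qquad|\mathcal Af(x,t)-\mathcal Af(x,y)|\le\frac{CM\sqrt{bD/x}}{1+x}.\tag{18}$$

Put $\bar x=\max(|x|,b)$ and $\varepsilon(x)=b^{3/2}\bar x^{-1/2}/(1+|x|)$. We call a function *negligible* if its $L^2$ norm is $o\{b^{3/2}\log(1/b)\}$. The function $\varepsilon(x)G^*(y)$ is negligible, since its norm is $O(b^{3/2}\sqrt{\log(1/b)})$.

*Linearization near the axis.* Let $f^b=f$ for $|x|\ge b$, and
$$f^b(x,y)=f(b,y)+(|x|-b)f_x(b,y)\quad\text{for }|x|<b.$$
By (18), $|f-f^b|\le CbG^*(y)$ on $|x|<b$. Since $\|P\|\le2$, the bias of $f-f^b$ is negligible. It remains to expand
$$Pf^b-f^b=E\{f^b(x,T)-f^b(x,y)\}+E\{f^b(x+\Delta,T)-f^b(x,T)\}.\tag{19}$$

*The gamma step.* Put $m=f^b(x,\cdot)$ and $\Phi(\mathbf q)=m(|\mathbf q|^2)$. Then $\nabla^j\Phi$ obeys (17) with $\bar x$ in place of $x$. At $\mathbf q=(\sqrt t,0,\ldots,0)$,
$$\partial_2^4\Phi=12m''(t),\qquad\partial_2^6\Phi=120m'''(t),\qquad(\partial_1^3-3\partial_1\partial_2^2)\Phi=8t^{3/2}m'''(t).$$
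Consequently $b^2|m''(y)|\le C\varepsilon G^*$, and $\{b(b+t)\}^{3/2}|m'''(t)|\le C\varepsilon M$ for $t$ between $y$ and $T$. Further,
$$E(T-y)=2b_2,\qquad E(T-y)^2=b_2y+6b_2^2,\qquad|T-y|\le3D\sqrt{b\{b+\min(T,y)\}}.$$
By Taylor's formula and (16), the first term of (19) is
$$\tfrac12b_2\mathcal Af^b+O(\varepsilon G^*).\tag{20}$$
For $|x|\le2b$, all of (20) is $O(\varepsilon G^*)$.

*The normal step.* Condition on $T$, and write $f^b(s,T)=f_x(b,T)|s|+F(s)$. The function $F$ is constant on $[-b,b]$ and has a Lipschitz derivative. By (18), $|F''|\le CM/b$ and $|F'(s)|\le CM\log_+(|s|/b)$. For $|x|\le2b$, the conditional contribution of $F$ to (19) is thus $O(Mb\rho)$, which has mean $O(\varepsilon G^*)$.

For $|x|>2b$, put $u=x/b$ and expand $F(x+\Delta)$ to second order. The linear term has mean zero. When $|\Delta|\le|x|/2$, (18) bounds the remainder by
$$CM|\Delta|^3/\{x^2(1+|x|)\}.$$
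When $|\Delta|>|x|/2$, the bounds on $F'$ and $F''(x)$ show that it is at most
$$CM\{|\Delta|\log|u|+\Delta^2/|x|\}\le CM|\Delta|^{7/2}|x|^{-5/2}\log|u|.$$
Since $v(x)\le2b|x|$, (16) bounds the mean remainder by
$$C\{\varepsilon(x)+b|u|^{-3/4}\log|u|\}G^*(y),$$
which is negligible. By (16), (18) and $E\rho=1$, the quadratic term has mean
$$-\tfrac12b(1+b/|x|)\,E\{\rho\,\mathcal Af(x,T)\}=-\tfrac12b_1\mathcal Af(x,y)+O(\varepsilon G^*).$$
This cancels (20) up to a negligible function, because $b_1-b_2=O(b^{3/2})$ and $\mathcal Af\in L^2$ by (17).

*The remaining term.* Put $\psi_r(u)=E|u+\sqrt{r(|u|+1)}Z|-|u|$. Up to a negligible function, the bias is now
$$b\,E\{f_x(b,T)\,\psi_\rho(x/b)\}.$$
For $|u|\ge1$ and real $d$, we have $0\le|u+d|-|u|-d\,\mathrm{sgn}\,u\le2|d|^{7/2}|u|^{-5/2}$. Hence, for all $u$,
$$0\le\psi_r(u)\le C(1+r^{7/4})(1+|u|)^{-3/4}.\tag{21}$$

Since $f$ is bounded, $f_x(b,t)=\int_b^\infty\mathcal Af(s,t)\,ds/s$. By (18), $|f_x(b,T)-f_x(b,y)|\le CM\sqrt D$. So, by (16) and (21), replacing $f_x(b,T)$ by $f_x(b,y)$ makes a negligible change.

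The kernels $\Pi_s$ form an approximate identity, so $\mathcal Af(s,y)\to h(y)$ for almost every $y$ as $s\downarrow0$. Thus $f_x(b,y)/\log(1/b)\to h(y)$ almost everywhere, dominated by $CG^*(y)$. For each $y>0$, $\rho\to1$ in probability and has bounded moments of every order below two. By (21), $E\psi_\rho(u)\to\psi(u)$, dominated by $C(1+|u|)^{-3/4}$.

Dominated convergence in $(u,y)$ shows that
$$(Pf-f)(x,y)-b\log(1/b)\,\psi(x/b)\,h(y)$$
is negligible. Therefore $\|Pf-f\|^2\sim b^3\log^2(1/b)\,\|\psi\|^2\|h\|^2$, which completes the proof of Lemma 2.
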